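# The Exact Error of Simulating a Random Distribution Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alice holds independent samples and Bob holds their images under non-interactive ε-locally differentially private (LDP) mechanisms, with ε > 0. They wish to output a pair with a prescribed joint law. We determine the limiting optimal total variation error for a random target on $[N]\times[M]$, with $M\ge N\to\infty$, whose probabilities are proportional to i.i.d. copies of a nonnegative mean-one variable $W$. The number of samples, their finite alphabets and the mechanisms are unrestricted. Let $\alpha=\lim\frac{\log\log M}{\log N}$ and $\Upsilon_\varepsilon=\frac{e^\varepsilon-1}{e^\varepsilon+1}$. If $\alpha<1-\Upsilon_\varepsilon^2$, the error converges in probability to an explicit constant that one sample already attains. If $\alpha>1-\Upsilon_\varepsilon^2$, it converges to zero. The converse rests on a general structure theorem. Up to a small error, any pair of high min-entropy outputs generated from uniformly hypercontractive sources is a mixture of high min-entropy pairs, each obtained from a single sample by local processing and local conditioning. It follows that a target can pass all forward and reverse hypercontractivity tests and still have simulation error close to one. It also follows that no finite source without Gács–Körner common information can simulate every ε-LDP source.**

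## I. Introduction

Non-interactive simulation asks which joint distributions two separated parties can produce from correlated samples. The question goes back to Gács and Körner [1], Wyner [2] and Witsenhausen [3], and was formulated in general by Kamath and Anantharam [4]. Asoodeh [5] raised it for locally private data: Alice observes $X^n$, and Bob observes the outputs $Y^n$ of an ε-LDP mechanism applied to each coordinate. The main result of [5] is that every simulable pair has hypercontractivity coefficient $s(U;V)\le\Upsilon_\varepsilon^2$. This settles the problem for two symmetric bits.

Much less is known for larger targets. The standard impossibility criteria are maximal correlation [3] and forward and reverse hypercontractivity [4], and they are only necessary conditions. (Equation (5) of [5] is stated as an equivalence, but only necessity is used there, and [4, Example 2] rules out sufficiency.) For a fixed source and target, the optimal error can be approximated algorithmically [6, 7], and sharp exponents are known for binary outputs of exponentially small probability [8]. These results do not determine the error for a typical target on a large alphabet. The private problem has the further difficulty that the source can be designed for the target and can have arbitrarily large alphabets.

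We solve the private problem asymptotically for random targets. Let the probabilities of a target on $[N]\times[M]$, $M\ge N\to\infty$, be proportional to i.i.d. copies of $W\ge0$ with $\mathbb EW=1$. Suppose that $\log\log M/\log N\to\alpha$. Theorems 2 and 3 show that, for $\varepsilon>0$, the optimal error converges in probability to

$$
\begin{cases}\Delta_\varepsilon(W),&\alpha<1-\Upsilon_\varepsilon^2,\\ 0,&\alpha>1-\Upsilon_\varepsilon^2,\end{cases}
$$

where $\Delta_\varepsilon(W)$ is the common value of $\mathbb E(t-W)_+$ and $\mathbb E(W-e^\varepsilon t)_+$ at a point $t$ where they agree. The first regime includes all alphabets of polynomially related sizes. In that regime, arbitrarily many samples do asymptotically no better than one, and the error vanishes only if the target is itself close to the input–output law of an ε-LDP mechanism. Both theorems also allow unlimited copies of an additional fixed finite source, whose coefficient replaces $\Upsilon_\varepsilon^2$ if it is larger. We do not treat the critical value of $\alpha$ or interactive mechanisms.

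The standard criteria cannot give this converse. When $W$ is bounded away from zero and infinity, the target satisfies, with high probability, all the hypercontractive inequalities of an arbitrarily weakly correlated pair of bits (Proposition 1). We use instead a new necessary condition, Theorem 1, which holds for all sources obeying a common nontrivial hypercontractive inequality. It reduces any number of samples to one while keeping a constant fraction of the min-entropy of each output.

Several ingredients are borrowed. Lemma 1 is the fixed-point argument that Gautier, Hein and Tudisco [9] use, with Birkhoff's theorem [10], for matrix norms. Lemma 4 is the Chor–Goldreich argument that random matrices are two-source extractors [11]. Extractors have been used to prove sampling lower bounds in other models, for example in [12]. Our constructions use clipping, as in private sampling [13], an idea from agreement distillation [14], and soft covering [2, 15]. Theorem 1 is related in spirit to Bourgain's theorem on functions of low influence [16], which we do not use.

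**Notation.** All alphabets are finite and logarithms are natural. A *source* is a joint distribution with positive marginals. We write $P\otimes\mathsf K$ and $P\mathsf K$ for the joint and output laws of a channel $\mathsf K$ with input law $P$. The source $\mathsf{DSBS}(\rho)$ consists of two uniform signs with correlation $\rho$. We put $X_I=(X_i)_{i\in I}$ and $\operatorname{osc}\psi=\max\psi-\min\psi$, and $\operatorname{sd}$ denotes standard deviation.

## II. Preliminaries and Problem Formulation

### A. Hypercontractivity

For $p,q>1$, a source is *$(p,q)$-hypercontractive* if

$$
\mathbb E[f(X)g(Y)]\le\|f(X)\|_p\|g(Y)\|_q\qquad\text{for all }f,g\ge0. \tag{1}
$$

For nonzero $p,q<1$, the *reverse* inequality is (1) with $\ge$, for positive $f,g$. The hypercontractivity coefficient of $P\otimes\mathsf K$ is

$$
s(P\otimes\mathsf K)=\sup_{P'\ne P}\frac{D(P'\mathsf K\|P\mathsf K)}{D(P'\|P)},
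$$

with value zero for a constant input. We use the following known facts ([17]; see also [4] and [18, Theorems 1 and 3]).

- Inequality (1) is preserved under independent products of sources.
- Let $q^*(\tau)$ be the infimum of the $q$ for which (1) holds with $p=\tau/(\tau-1)$. Then $q^*(\tau)/\tau\to s$ as $\tau\to\infty$.
- We have $s(\mathsf{DSBS}(\rho))=\rho^2$. Also, $s<1$ if the source is *indecomposable*, meaning that no nonconstant function of $X$ almost surely equals a function of $Y$.

**Lemma 1.** *Let a source have positive entries. Suppose that seminorms $\|\cdot\|_*$ on functions of $X$ and of $Y$, vanishing exactly on constants, satisfy*

$$
\big\|\log\mathbb E[e^{\psi(Y)}|X]\big\|_*\le\kappa\|\psi\|_*\qquad\text{for all }\psi,
$$

*and the same inequality with $X$ and $Y$ exchanged. Then the forward and reverse inequalities hold whenever $(p-1)(q-1)>\kappa^2$.*

*Proof.* Over positive $f,g$, maximize the ratio $\mathbb E[fg]/(\|f\|_p\|g\|_q)$ in the forward case and minimize it in the reverse case. For fixed $g$, Hölder's inequality or its reverse shows that $f$ is optimal exactly when $f^{p-1}\propto\mathbb E[g|X]$. The corresponding condition for $g$ is $g^{q-1}\propto\mathbb E[f|Y]$.

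Since the source is positive, the logarithms of these conditional expectations have uniformly bounded oscillation. We may therefore restrict to a set that is compact modulo scaling, so an optimal pair exists. It satisfies both conditions, whence

$$
|p-1|\,\|\log f\|_*\le\kappa\|\log g\|_*,\qquad |q-1|\,\|\log g\|_*\le\kappa\|\log f\|_*.
$$

Thus $f$ and $g$ are constant and the optimal ratio is one. ∎

**Lemma 2.** *Let a source be $(p,q)$-hypercontractive, with $\theta:=\frac1p+\frac1q-1>0$. Let $A_k\subseteq\mathcal X$ be disjoint sets of probability at most $a$. Let $B_k\subseteq\mathcal Y$ be sets that cover each point at most $L$ times. Then*

$$
\sum_k\Pr(X\in A_k,\ Y\in B_k)\le L^{1/q}a^\theta.
$$

*With the parties exchanged, the bound is $L^{1/p}a^\theta$.*

*Proof.* By (1), the sum is at most $a^\theta\sum_kP_X(A_k)^{1-1/q}P_Y(B_k)^{1/q}$. Apply Hölder's inequality. ∎

### B. Local Differential Privacy

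**Definition 1.** *A channel $\mathsf K$ is ε-LDP [19] if $\mathsf K(y|x)\le e^\varepsilon\mathsf K(y|x')$ for all $x,x',y$. We then call $P\otimes\mathsf K$ an ε-private source. A nonnegative measure is ε-flat if it has the form $\mu(x)\nu(y)r(x,y)$ with $\mu,\nu\ge0$ and $1\le r\le e^\varepsilon$.*

Every ε-private source is ε-flat: take $\mu=P$ and $\nu(y)=\min_x\mathsf K(y|x)$. Flatness is symmetric in the two parties, and it is the only consequence of privacy that our converse uses. Binary randomized response with uniform input gives the ε-private source $\mathsf{DSBS}(\Upsilon_\varepsilon)$.

**Lemma 3.** *Let $\Pi$ be a source and let $\max\{\Upsilon_\varepsilon^2,s(\Pi)\}<\bar s<1$. There are $p,q>1$ with $q\theta=1-\bar s$ such that $\Pi$ and all ε-flat sources are $(p,q)$-hypercontractive.*

*Proof.* Put $p=\tau/(\tau-1)$ and $q=\bar s\tau$, so that $q\theta=1-\bar s$. For large $\tau$, the source $\Pi$ satisfies (1), and $(p-1)(q-1)>\Upsilon_\varepsilon^2$.

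Birkhoff's theorem ([10]; see [9, Theorems 3.1 and 3.2]) concerns a positive matrix whose cross ratios $A_{xy}A_{x'y'}/(A_{xy'}A_{x'y})$ are at most $e^d$. It states that the matrix contracts the distance $\operatorname{osc}\log(f/f')$ by the factor $\tanh(d/4)$. An ε-flat source is positive and has $d\le2\varepsilon$ in both directions. So Lemma 1 applies with $\|\cdot\|_*=\operatorname{osc}$ and $\kappa=\tanh(\varepsilon/2)=\Upsilon_\varepsilon$. ∎

### C. Problem Formulation

**Definition 2.** *A law $Q$ is generated from sources $P_1,\dots,P_n$ if it is the law of $(U,V)=(\varphi(X^n),\psi(Y^n))$. Here the pairs $(X_i,Y_i)\sim P_i$ are independent, and $\varphi,\psi$ may use independent private randomness. For a fixed source $\Pi$ and a target $T$, let*

$$
\mathsf{err}_{\varepsilon,\Pi}(T)=\inf_Q\mathsf{TV}(T,Q),
$$

*where $Q$ is generated from any number of sources, each of which is either ε-private or equal to $\Pi$.*

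The private sources may depend on $T$. When $\Pi$ is trivial we write $\mathsf{err}_\varepsilon$. This is the setting of [5], optimized over the input law and the mechanism. Our constructions use identically distributed samples, so the results also hold under that restriction. Put

$$
s_*=\max\{\Upsilon_\varepsilon^2,s(\Pi)\}.
$$

Fix $W\ge0$ with $\mathbb EW=1$, and let $w_{uv}$ be i.i.d. copies of $W$. The *random target* is

$$
T(u,v)=\frac{w_{uv}}{\sum_{u',v'}w_{u'v'}},\qquad (u,v)\in[N]\times[M], \tag{2}
$$

defined arbitrarily if the denominator is zero. Both parties know $T$. Limits are taken along sequences with

$$
M\ge N\to\infty,\qquad \frac{\log\log M}{\log N}\to\alpha\in[0,\infty].
$$

Finally, choose $t\in(0,1]$ such that

$$
\mathbb E(t-W)_+=\mathbb E(W-e^\varepsilon t)_+=:\Delta_\varepsilon(W). \tag{3}
$$

Such a $t$ exists because the first expectation minus the second is continuous, equals $-1$ at zero, and is nonnegative at one. The two expectations are monotone in opposite directions, so their common value is unique. It is zero exactly when $\operatorname{ess\,sup}W\le e^\varepsilon\operatorname{ess\,inf}W$. Also $\Delta_0(W)=\frac12\mathbb E|W-1|$.

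**Question:** What is the limit of $\mathsf{err}_{\varepsilon,\Pi}(T)$?

## III. Main Results

We begin with a necessary condition that does not require the target to be random.

**Definition 3.** *A minor of a source $P$ is a probability distribution of the form*

$$
R(u,v)=\sum_{x,y}P(x,y)F(x,u)G(y,v),\qquad F,G\ge0.
$$

A minor is what the parties obtain from one sample if each may abort and we condition on neither aborting. Product distributions are minors of every source. Minors of ε-flat sources are ε-flat, since applying $F$ and $G$ preserves the bounds $\mu\nu\le P\le e^\varepsilon\mu\nu$.

Every distribution is a mixture of point masses, and hence of minors. The content of the next theorem is that the minors can be chosen with small atoms.

**Theorem 1.** *Let $p,q>1$, $\theta=\frac1p+\frac1q-1>0$, $0<\beta<q\theta$ and $0<\delta<1$. There are $c,a_0>0$, depending only on $p,q,\beta,\delta$, with the following property. Let $Q$ be generated from $(p,q)$-hypercontractive sources $P_1,\dots,P_n$. For $a,b\in(0,a_0]$, put*

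$$
\Lambda=\{(u,v):Q_U(u)\le a,\ Q_V(v)\le b\}.
$$

*Then there is a finite decomposition*

$$
Q\,\mathbf 1_\Lambda=R_0+\sum_{k\ge1}\pi_kR_k,\qquad\pi_k\ge0, \tag{4}
$$

*where $R_0\ge0$ has mass at most $\delta$, and each other $R_k$ is a minor of a single $P_i$ with*

$$
\max_u(R_k)_U(u)\le a^\beta,\qquad\max_v(R_k)_V(v)\le b^c.
$$

*Proof.* Add the private randomness as one more source, with independent components. This source satisfies (1), and its minors are products. We may thus assume that $\varphi$ and $\psi$ are deterministic.

Choose a positive integer $h$ and a number $\beta_1$ with $\beta<\beta_1<(1-2/h)q\theta$. Define $\kappa$ by $h\kappa^\theta=\delta/2$, and put $m=\lceil2h/\kappa\rceil+1$. Call $u$ *light* if $Q_U(u)\le a$, and call $v$ *light* if $Q_V(v)\le b$.

We will divide the coordinates into at most $m$ blocks. Bob selects a block that carries a fixed fraction of his information. With high probability, that block is a single coordinate or carries little of Alice's information.

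*Step 1: The blocks.* Consider the martingales $\xi_i(u)=\Pr(U=u|X^i)$, and put

$$
\xi_i^*(u)=\max\{a,\xi_0(u),\dots,\xi_i(u)\}.
$$

When $U$ is light, define Alice's *marks* by

$$
\sigma_d=\min\{i:\xi_i(U)>a^{1-d/h}\},\qquad d=0,\dots,h-1.
$$

They lie in $[n]$, since $\xi_0(U)\le a$ and $\xi_n(U)=1$. When $U$ is not light there are no marks.

Give each index a weight equal to the expected number of marks at that index. The total weight is at most $h$. From left to right, repeatedly take the longest interval of weight at most $\kappa$, or a single index if there is no such interval. This partitions $[n]$ into deterministic blocks $I_j$. Any two consecutive blocks have total weight greater than $\kappa$, so there are at most $m$ blocks. Call a block *long* if it is not a singleton. Long blocks have weight at most $\kappa$.

For a singleton block let $E_j=\{U\text{ is light}\}$. For a long block $I_j=\{k+1,\dots,l\}$ let

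$$
E_j=\{U\text{ is light},\ \xi_l(U)\le a^{-1/h}\xi_k^*(U)\}.
$$

If $U$ is light and the long block $I_j$ contains no mark, then $E_j$ occurs. To see this, take the least $d\in\{0,\dots,h\}$ with $\xi_k^*(U)\le a^{1-d/h}$. If $d<h$, then $\sigma_d>k$, and hence $\sigma_d>l$. So for every value of $d$,

$$
\xi_l(U)\le a^{1-d/h}\le a^{-1/h}\xi_k^*(U).
$$

For light $u$, Doob's inequality gives $\Pr(\xi_k^*(u)>z)\le a/z$ for $z\ge a$. Hence $\mathbb E\xi_k^*(u)\le a(1+\log(1/a))$. Now condition first on $X^l$, and use that $\xi_k^*(u)$ is independent of $X_{I_j}$. For long blocks and small $a_0$ we get

$$
\begin{aligned}
\Pr(U=u,E_j\,|\,X_{I_j})
&=\mathbb E\big[\xi_l(u)\mathbf 1\{\xi_l(u)\le a^{-1/h}\xi_k^*(u)\}\,\big|\,X_{I_j}\big]\\
&\le a^{-1/h}\,\mathbb E\xi_k^*(u)\le a^{1-2/h}.
\end{aligned}\tag{5}
$$

For other $u$ the left side is zero.

*Step 2: Bob's block.* Let $\zeta_i(v)=\Pr(V=v|Y^i)$. If $V$ is light, then $\zeta_n(V)/\zeta_0(V)\ge1/b$. Some block $\{k+1,\dots,l\}$ therefore satisfies $\zeta_l(V)\ge b^{-1/m}\zeta_k(V)>0$. Let $J$ be the index of the first such block, and put $J=0$ if $V$ is not light.

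For $I_j=\{k+1,\dots,l\}$ we have $\mathbb E[\zeta_l(v)|Y_{I_j^c}]=\zeta_k(v)$. Markov's inequality gives

$$
\Pr(V=v,J=j\,|\,Y_{I_j^c})\le b^{1/m}. \tag{6}
$$

Fix $d$. As $I_j$ ranges over the long blocks, the events $\{\sigma_d\in I_j\}$ depend only on $X^n$, are disjoint, and have probability at most $\kappa$. The events $\{J=j\}$ depend only on $Y^n$ and are disjoint. Apply Lemma 2 with $L=1$ and sum over $d$. The probability that Bob selects a long block containing a mark is at most $h\kappa^\theta=\delta/2$.

The disjoint events $E_j\cap\{J=j\}$ are thus contained in $\{(U,V)\in\Lambda\}$ and cover it up to probability $\delta/2$.

*Step 3: Conditioning.* Put $Z_j=(X_{I_j},Y_{I_j^c})$ for a long block and $Z_j=Y_{I_j^c}$ for a singleton. Define

$$
\begin{aligned}
S_{j,z}(u,v)&=\Pr(U=u,E_j,V=v,J=j\,|\,Z_j=z),\\
\mu_{j,z}(u)&=\Pr(U=u,E_j\,|\,Z_j=z),\\
\nu_{j,z}(v)&=\Pr(V=v,J=j\,|\,Z_j=z).
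\end{aligned}
$$

By Step 2, $Q\mathbf 1_\Lambda-\sum_j\mathbb ES_{j,Z_j}$ is nonnegative and has mass at most $\delta/2$. The marginals of $S_{j,z}$ are bounded by $\mu_{j,z}$ and $\nu_{j,z}$.

For a long block, $X_{I_j^c}$ and $Y_{I_j}$ are independent given $Z_j$. Hence $S_{j,z}(u,v)=\mu_{j,z}(u)\nu_{j,z}(v)$.

For $I_j=\{i\}$, given $Z_j=z$, the pair $(X_i,Y_i)$ has law $P_i$ and is independent of $X_{I_j^c}$. Hence $S_{j,z}$ has the form in Definition 3, with

$$
\begin{aligned}
F(x,u)&=\Pr(U=u,E_j\,|\,X_i=x,Z_j=z),\\
G(y,v)&=\Pr(V=v,J=j\,|\,Y_i=y,Z_j=z).
\end{aligned}
$$

In both cases $S_{j,z}$ is a multiple of a minor. It remains one if rows or columns are set to zero.

*Step 4: Removing large atoms.* Put $a_1=a^{\beta_1}$ and $b_1=b^{\theta/(2m)}$. In $S_{j,z}$, set to zero the rows with $\mu_{j,z}(u)>a_1$ and the columns with $\nu_{j,z}(v)>b_1$. For each $z$ there are at most $1/a_1$ such rows and $1/b_1$ such columns.

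For a long block, fix $X_{I_j}$ and apply Lemma 2 to the source $(X_{I_j^c},Y_{I_j^c})$. Take $A_u=\{U=u\}\cap E_j$ and $B_u=\{\mu_{j,Z_j}(u)>a_1\}$. By (5), the expected mass of the deleted rows is at most

$$
a_1^{-1/q}a^{(1-2/h)\theta}. \tag{7}
$$

Next fix $Y_{I_j^c}$ and apply Lemma 2 to $(X_{I_j},Y_{I_j})$ with the parties exchanged. By (6), the expected mass of the deleted columns is at most $b_1^{-1/p}b^{\theta/m}\le b_1$.

For a singleton, Lemma 2 applied to $(X^n,Y^n)$ bounds the row loss by $a_1^{-1/q}a^\theta$, which is at most (7). By (6), no column is deleted.

The quantity (7) is a positive power of $a$, by the choice of $\beta_1$. For small $a_0$, the loss over all blocks is therefore at most $\delta/4$.

Finally, discard each remaining measure whose mass is below $\delta/(4m)$. This loses at most another $\delta/4$. After normalization, the other measures are minors whose marginal atoms are at most $4ma_1/\delta$ and $4mb_1/\delta$. For $c=\theta/(3m)$ and small $a_0$, these bounds are at most $a^\beta$ and $b^c$. ∎

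A random matrix is nearly balanced under every product distribution with small atoms.

**Lemma 4.** *Let $A$ be an $N\times M$ matrix of independent mean-zero entries in $[-C,C]$, and let $\delta>0$. Put $k_1=\lceil8C^2\delta^{-2}\log M\rceil$ and $k_2=\lceil8C^2\delta^{-2}\log N\rceil$. With probability tending to one,*

$$
\sum_{u,v}\mu(u)\nu(v)A_{uv}\le\delta
$$

*for all probability vectors with $\max\mu\le1/k_1$ and $\max\nu\le1/k_2$.*

*Proof.* It suffices to consider the extreme points, which are uniform on sets of sizes $k_1$ and $k_2$. There are at most $N^{k_1}M^{k_2}$ pairs of such sets. By Hoeffding's inequality, each pair fails with probability at most $\exp(-\delta^2k_1k_2/(2C^2))\le N^{-2k_1}M^{-2k_2}$. ∎

**Theorem 2.** *Fix $\varepsilon\ge0$ and a finite source $\Pi$, and let $T$ be the random target (2). If $\alpha<1-s_*$, then*

$$
\mathsf{err}_{\varepsilon,\Pi}(T)\to\Delta_\varepsilon(W)\qquad\text{in probability}.
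$$

*One sample of one ε-private source attains this limit.*

*Proof.* Write $\Delta=\Delta_\varepsilon(W)$, and take $t$ from (3).

*Achievability.* Let $W'$ be $W$ clipped to $[t,e^\varepsilon t]$, and define $w'_{uv}$ in the same way. By (3), $\mathbb EW'=1$ and $\mathbb E|W-W'|=2\Delta$. In particular $t\le1\le e^\varepsilon t$.

Replace each row of $w'$ by a convex combination of that row with the constant $t$ or $e^\varepsilon t$, so that its average becomes one. Call the result $w''$. Within a row all entries move in the same direction. Their average absolute change thus equals the distance of the old row average from one, which has expectation $o(1)$.

The channel $\mathsf K(v|u)=w''_{uv}/M$ is ε-LDP. Give it a uniform input. By the law of large numbers, its joint law is at distance $\Delta+o(1)$ from $T$, in probability.

*Converse.* We may assume $\Delta>0$. Then $p_-=\Pr(W<t)$ and $p_+=\Pr(W>e^\varepsilon t)$ are positive. Put

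$$
\lambda=\frac{e^\varepsilon p_+}{e^\varepsilon p_++p_-},\qquad
\chi(w)=(1-\lambda)\mathbf 1\{w>e^\varepsilon t\}-\lambda\mathbf 1\{w<t\}.
$$

Let $\tilde\chi=\max\{\chi,e^\varepsilon\chi\}$, so that $r\chi\le\tilde\chi$ for $1\le r\le e^\varepsilon$. The choice of $\lambda$ gives

$$
\mathbb E\tilde\chi(W)=0,\qquad
\mathbb E[W\chi(W)]=(1-\lambda)(\Delta+e^\varepsilon tp_+)-\lambda(tp_--\Delta)=\Delta. \tag{8}
$$

Choose $\bar s$ and $\beta$ with $\alpha<\beta<1-\bar s<1-s_*$, and take $p,q$ from Lemma 3. Fix $\delta\in(0,1)$. Let $Q$ be any law allowed in Definition 2. For large $N$, Theorem 1 applies with $a=1/(\delta N)$ and $b=1/(\delta M)$. The function $\chi(w_{uv})\mathbf 1_\Lambda$ takes values in an interval of length one, so

$$
\mathsf{TV}(T,Q)\ge\sum_\Lambda T(u,v)\chi(w_{uv})-\sum_\Lambda Q(u,v)\chi(w_{uv}). \tag{9}
$$

At most $\delta N$ rows and $\delta M$ columns fail to be light, so $\Lambda^c$ has at most $2\delta NM$ cells. Split these cells according to whether $w_{uv}\le\delta^{-1/2}$. The law of large numbers and (8) give

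$$
\sum_\Lambda T(u,v)\chi(w_{uv})\ge\Delta-2\sqrt\delta-\mathbb E\big[W\mathbf 1\{W>\delta^{-1/2}\}\big]-o(1). \tag{10}
$$

The $o(1)$ term tends to zero in probability and does not depend on $Q$.

To bound the second sum in (9), work on the event of Lemma 4 for $A_{uv}=\tilde\chi(w_{uv})$. This event also does not depend on $Q$. Let $d$ be the number of entries of $\Pi$. A minor of a private source is ε-flat, and a minor of $\Pi$ is a sum of at most $d$ product measures. Each minor $R_k$ in (4) is thus a sum of at most $d$ ε-flat measures.

The summands of mass below $\delta/d$ contribute at most $\delta$ to $\sum R_k\chi$. Write any other summand as $m_0\,\mu(u)\nu(v)r(u,v)$, with probability vectors $\mu,\nu$ and $1\le r\le e^\varepsilon$. Then $m_0\ge e^{-\varepsilon}\delta/d$, so

$$
\max\mu\le\frac{e^\varepsilon d}{\delta}(\delta N)^{-\beta},\qquad
\max\nu\le\frac{e^\varepsilon d}{\delta}(\delta M)^{-c}.
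$$

We have $k_1=N^{\alpha+o(1)}$ with $\alpha<\beta$, and $k_2=O(\log M)$. For large $N$, Lemma 4 therefore applies, and the summand contributes at most

$$
m_0\sum_{u,v}\mu(u)\nu(v)\tilde\chi(w_{uv})\le m_0\delta.
$$

The numbers $m_0$ sum to at most one, so $\sum R_k\chi\le2\delta$. By (4), the second sum in (9) is at most $3\delta$, simultaneously for all $Q$. Combine this with (10) and let $\delta\downarrow0$. ∎

**Example 1.** Let $T$ be drawn uniformly from the simplex of distributions on $[N]\times[N]$. This is (2) with $W$ exponential and $\alpha=0$. The optimal error tends to $\exp(-e^\varepsilon t)$, where

$$
t-1+e^{-t}=\exp(-e^\varepsilon t).
$$

It is positive for every finite ε. Adding unlimited copies of a fixed indecomposable source, such as $\mathsf{DSBS}(0.999)$, does not change the limit.

**Example 2.** There are explicit targets with the same behavior. Chattopadhyay and Zuckerman [20] construct polynomial-time functions $\mathrm{Ext}:\{0,1\}^k\times\{0,1\}^k\to\{\pm1\}$ with bias $k^{-\Omega(1)}$ on all independent inputs of min-entropy at least $\operatorname{polylog}k$. Fix $\varepsilon_0>\varepsilon$ and put $w_{uv}=1+\Upsilon_{\varepsilon_0}\mathrm{Ext}(u,v)$. The empirical law of the entries tends to that of $W=1\pm\Upsilon_{\varepsilon_0}$ with equal probabilities, and $\tilde\chi(w_{uv})$ is a multiple of $\mathrm{Ext}(u,v)$. The vectors $\mu,\nu$ in the converse have min-entropy $\Omega(k)$, so the extractor property replaces Lemma 4. Hence $\mathsf{err}_\varepsilon(T)\ge\frac12(\Upsilon_{\varepsilon_0}-\Upsilon_\varepsilon)-o(1)$.

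We next show that hypercontractivity of the target does not detect the obstruction in Theorem 2.

**Proposition 1.** *Let $W$ be bounded away from zero and infinity, and let $\kappa>0$. With probability tending to one, $T$ satisfies all forward and reverse inequalities with $(p-1)(q-1)>\kappa^2$. In particular, $s(T)\le\kappa^2$.*

Up to boundary cases, which follow by continuity, these are all the hypercontractive inequalities of $\mathsf{DSBS}(\kappa)$ for $\kappa\le1$ [4, Eq. (22)].

*Proof.* The density of $T$ relative to the product of its marginals lies in $[1/C,C]$ for a constant $C>1$. The marginals are within constant factors of uniform.

We first show that the maximal correlation $\rho_m$ of $T$ tends to zero in probability. Let $A_{uv}=w_{uv}-1$ and $\sigma=\|A\|_{\rm op}/\sqrt{NM}$. Then

$$
\mathbb E\sigma^4\le(NM)^{-2}\,\mathbb E\operatorname{tr}\big[(AA^\top)^2\big]=O(1/N+1/M).
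$$

Suppose $f,g$ have mean zero and variance one under the uniform laws. Then $\mathbb E_T[fg]$, $\mathbb E_Tf$ and $\mathbb E_Tg$ are $O(\sigma)$, while the variances of $f$ and $g$ under $T$ are bounded below. Thus $\rho_m=O(\sigma)$.

Put $\Phi\psi=\log\mathbb E[e^{\psi(V)}|U]$ and $B=2\log C$. For $g=e^\psi/\mathbb Ee^\psi$, the density bound gives $\mathbb E[g|U]\in[1/C,C]$ and $|\mathbb E[g|U]-1|\le C\operatorname{sd}g$. Hence $\operatorname{sd}\Phi\psi\le\operatorname{osc}\Phi\psi\le B$ for every $\psi$. If $\operatorname{osc}\psi\le z$, then $\operatorname{sd}g\le e^z\operatorname{sd}\psi$, and so

$$
\operatorname{osc}\Phi\psi\le2C^2e^z\operatorname{sd}\psi,\qquad
\operatorname{sd}\Phi\psi\le C\rho_me^z\operatorname{sd}\psi. \tag{11}
$$

Set $z_0=2B/\kappa$, $\tau=\kappa/(4C^2e^{z_0})$ and $\|\psi\|_*=\operatorname{sd}\psi+\tau\operatorname{osc}\psi$. Use the first bound in (11) when $\operatorname{osc}\psi\le z_0$, and the bound $B$ otherwise. This gives $\tau\operatorname{osc}\Phi\psi\le\frac\kappa2\|\psi\|_*$. Splitting at $z_0/\tau$ instead gives $\operatorname{sd}\Phi\psi\le\frac\kappa2\|\psi\|_*$, as soon as $C\rho_me^{z_0/\tau}\le\kappa/2$. The same estimates hold in the other direction, and Lemma 1 applies. ∎

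**Corollary 1.** *For every finite ε and every $\kappa\in(0,1)$, some finite target satisfies all forward and reverse hypercontractive inequalities of $\mathsf{DSBS}(\kappa)$ and has $\mathsf{err}_\varepsilon\ge1-\kappa$.*

*Proof.* Let $W$ equal $\eta$ with probability $1-\eta$, and otherwise take the value that makes $\mathbb EW=1$. Since $t\le1$,

$$
\Delta_\varepsilon(W)\ge\mathbb E(W-e^\varepsilon)_+\ge1-\eta-\eta e^\varepsilon.
$$

Take $\eta$ small and $M=N$ large, and apply Theorem 2 and Proposition 1. ∎

**Corollary 2.** *Fix $\varepsilon>0$. Copies of a finite source $\Pi$ can simulate every ε-private source with arbitrarily small error if and only if $\Pi$ is decomposable.*

*Proof.* A decomposable source provides unlimited common randomness, which simulates every finite target. Suppose instead that $\Pi$ is indecomposable, so $s(\Pi)<1$. Take $M=N$ and $W=1\pm\Upsilon_{\varepsilon/2}$ with equal probabilities. Any two entries of $w$ are within a factor $e^{\varepsilon/2}$, and so are any two row sums. Hence $T$ is ε-private. Theorem 2 at privacy level zero shows that its distance from all laws generated from $\Pi$ is at least $\frac12\Upsilon_{\varepsilon/2}-o(1)$, in probability. ∎

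In particular, randomized response on uniform bits, with any finite privacy parameter, fails to simulate some sources with an arbitrarily small privacy parameter.

## IV. An Operational Interpretation for the Hypercontractivity Coefficient

The threshold in Theorem 2 is sharp. The coefficient $s_*$ marks the size of Bob's alphabet at which many samples begin to outperform one, and beyond it they remove the entire error.

**Theorem 3.** *Fix $\varepsilon\ge0$ and a finite source $\Pi$ with $s_*>0$, and let $T$ be the random target (2). If $\alpha>1-s_*$, then $\mathsf{err}_{\varepsilon,\Pi}(T)\to0$ in probability. It suffices to use copies of whichever of $\mathsf{DSBS}(\Upsilon_\varepsilon)$ and $\Pi$ has coefficient $s_*$.*

*Proof.* Write that source as $P\otimes\mathsf K$. Choose $1-s_*<\gamma<\min\{\alpha,1\}$ and put $L=\lceil N^\gamma\rceil$. Then $L=o(N)$ and $L=o(\log M)$.

*Step 1: Bob obtains a list containing $U$.* Choose $P'\ne P$ such that $D_2=D(P'\mathsf K\|P\mathsf K)$ and $D_1=D(P'\|P)$ satisfy $D_2>(1-\gamma)D_1$. Choose $\tau$ with $(1-\gamma)/D_2<\tau<1/D_1$. The parties take $N$ groups of $k=\lfloor\tau\log N\rfloor$ samples. Let $P'_k\to P'$ be types of length $k$.

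Alice outputs the index $U$ of a uniformly chosen group whose $X$-sequence has type $P'_k$. If there is none, she outputs a uniform index. Each group has this type with probability $N^{-\tau D_1+o(1)}$, so such a group exists with probability $1-o(1)$.

Bob ranks the groups by the distance of their $Y$-types from $P'\mathsf K$, breaking ties uniformly. Let $S$ be the set of the best $L$ indices. For fixed $\eta>0$, the law of large numbers shows that group $U$ is within distance $\eta$ with probability $1-o(1)$. Since $1-\tau D_2<\gamma$, Sanov's bound shows that, for small $\eta$, the expected number of groups within distance $\eta$ is $o(L)$. Therefore $\Pr(U\in S)\to1$.

The law of $(U,S)$ is invariant under permutations of $[N]$. At a cost of $o(1)$ in total variation, we may thus assume that $S$ is a uniform $L$-subset and that $U$ is uniform in $S$.

*Step 2: Bob chooses a column.* Fix $C$ with $\mathbb E\min\{W,C\}>1/2$. Let $p_v$ be the probability vector on $[N]$ proportional to $\min\{w_{uv},C\}$. If these weights sum to less than $N/2$, let $p_v$ be uniform instead. Then $\max p_v\le2C/N$. By the law of large numbers, the distribution $T'(u,v)=p_v(u)/M$ satisfies

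$$
\mathsf{TV}(T,T')\le\mathbb E(W-C)_++o(1)\qquad\text{in probability}. \tag{12}
$$

Draw $L$ elements successively from $p_v$ without replacement. Let $g_v$ be the density of the resulting set relative to a uniform $L$-subset. The elements already drawn always have total mass at most $2CL/N=o(1)$. For large $N$, each draw therefore has conditional atoms at most $4C/N$ and conditional law within $2CL/N$ of $p_v$. It follows that $g_v\le(4C)^L$, and that a uniform element of the sampled set has law within $2CL/N$ of $p_v$.

For a fixed set $S$, the variables $g_v(S)$ are i.i.d. over the randomness of $w$. By exchangeability of the rows, their mean does not depend on $S$, so it equals one. Thus $Z(S)=M^{-1}\sum_vg_v(S)$ satisfies

$$
\mathbb E|Z(S)-1|\le\sqrt{(4C)^L/M}\to0. \tag{13}
$$

Bob outputs $v$ with probability $g_v(S)/(MZ(S))$, or an arbitrary symbol if $Z(S)=0$.

Compare this with an ideal experiment in which $V$ is uniform, $S$ has density $g_V$, and $U$ is uniform in $S$. The two laws of $(U,S,V)$ are at distance $\frac12\mathbb E_S|Z(S)-1|$, where the average is over uniform $S$. By (13), this tends to zero in probability. In the ideal experiment, the law of $(U,V)$ is within $2CL/N$ of $T'$. Apply (12) and let $C\to\infty$. ∎

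Theorems 2 and 3 also hold when Alice has the larger alphabet, after exchanging $N$ and $M$ in the definition of $\alpha$ and computing $s(\Pi)$ in the opposite direction. Indeed, flatness and $\mathsf{DSBS}$ are symmetric in the parties, and the clipping construction needs only that both alphabets grow.

Thus, for $\varepsilon>0$ and $\alpha\ne1-\Upsilon_\varepsilon^2$, we have $\mathsf{err}_\varepsilon(T)\to0$ in probability if and only if

$$
\operatorname{ess\,sup}W\le e^\varepsilon\operatorname{ess\,inf}W
\qquad\text{or}\qquad
\Upsilon_\varepsilon^2>1-\alpha.
$$
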